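# How much temptation can cooperators withstand on a directed network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the prisoner's dilemma with self-interaction and noisy imitation on directed networks of out-degree $z$, and ask how high the critical temptation can be made by choosing the network. For directed lattices, and for random networks built from finite motifs in the thermodynamic limit, we prove that it never exceeds $z+2$ at any noise level. In the low-noise limit the optimum over these networks is exactly $4$ for $z=2$, and lies between $z+1+1/z$ and $z+1+2/z$ for $z\ge3$. In the high-noise limit it is at most $4$ for every $z$. For $z=2$, an arbitrarily small positive density of directed loops in the out-homogeneous random network attains the low-noise optimum. This gives directed networks whose critical temptation is highest in the noise-free limit.

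## 1. Introduction

Cooperators playing the prisoner's dilemma on a network can survive a temptation $b>1$ by forming clusters [2,3]. The temptation $b_{c,2}$ at which they disappear depends on the network and on the noise $T$ of the imitation rule. Simulations on non-directed regular networks show two behaviors [4,5]. Either $b_{c,2}$ peaks at intermediate noise or, when overlapping triangles span the network, it is highest as $T\to0$.

Ferreira, Lipowski, Pedro, Santos and Figueiredo [1] studied the model on out-homogeneous networks, in which each agent observes $z$ random others. With self-interaction, their pair approximation gives $b_{c,2}\approx z+1$ at low noise. This is the temptation above which, without noise, no defector ever imitates a cooperator. Their simulations and interface arguments point instead to a value near $3$. They also left open whether $b_{c,2}$ can be highest in the noise-free limit on a directed network.

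This suggests an extremal question. Is $z+1$ out of reach for every directed network of out-degree $z$, or only for the random one? More generally, how large can $b_{c,2}$ be?

The closest work we know concerns other settings. Su, Allen and Plotkin [6] showed that directed links and directed triangles can favor cooperation in the donation game under weak selection. Svoboda and Chatterjee [7] designed non-directed networks with heterogeneous degrees on which cooperators take over under strong selection. Chowdhury [8] obtained benefit-to-cost barriers for birth–death updating on weighted networks, including directed ones.

In this work we show that $z+1$ can be exceeded for every $z\ge2$, but at low noise only by an amount of order $1/z$. The optimum is determined exactly for $z=2$. For $z\ge3$ we locate it within an interval of length $1/z$. By comparison, on a non-directed $z$-regular network a cooperator next to a defector earns at most $z$, while the defector earns at least $b$. The number of cooperators there has negative drift as soon as $b>z$.

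Section 2 describes the model and the networks. Section 3 proves the upper bounds, and section 4 gives a criterion for survival. We apply the criterion to networks with short loops in section 5, and to a construction for $z\ge3$ in section 6. Section 7 collects the conclusions.

## 2. The model on modular directed networks

Each vertex has links to $z$ distinct other vertices, called its neighbors. We write $C_n$ and $D_n$ for a cooperator and a defector with $n$ cooperating neighbors. As in the model with self-interaction of [1], their payoffs are $n+1$ and $nb$. At rate one, each vertex $v$ picks a random neighbor $u$ and copies its strategy with probability $f(P_u-P_v)$, where $P$ is the payoff and

$$f(y)=\frac1{1+e^{-\beta y}},\qquad \beta=1/T .$$

With $\epsilon=e^{-\beta}$ we have

$$f(y)=e^{\beta y}f(-y),\qquad f(y+1)\le e^\beta f(y),\qquad \tfrac12\epsilon^y\le f(-y)\le\epsilon^y\quad(y\ge0).\tag{1}$$

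A change from $D$ to $C$ is a *birth*, and the opposite change is a *death*. A cooperator is *full* if it is a $C_z$, and a defector is *rich* if it has a cooperating neighbor. Initially the vertices cooperate independently with a fixed probability $\rho_0\in(0,1)$.

A *motif* is a finite directed graph with some vertices marked as *ports* and with a list of *slots*, each a nonempty set of its vertices. For every vertex, the number of its internal links plus the number of slots containing it is $z$. We require that, within the motif, every vertex can be reached from a port and can reach a member of a slot.

A *modular network* consists of copies of finitely many motifs in fixed positive proportions. Each slot is attached to a uniformly random port, avoiding self-links and repeated links, and all vertices of the slot link to that port. The out-homogeneous network of [1] uses only the *plain vertex*, a single port with $z$ slots.

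As the number of vertices tends to infinity, the part reachable from a vertex converges locally to a tree of motifs. In this tree each slot is attached to a port of independent random type in a fresh motif. Rates are bounded and of finite range, so the standard construction of the dynamics [11] applies. The expected density of cooperators therefore converges to a limit $\rho(t)$, computed on the tree. We always work in this limit.

We also allow *directed lattices*, by which we mean Cayley digraphs of infinite groups. Define

$$b_{c,2}(T)=\sup\{b:\rho(t)\not\to0\text{ as }t\to\infty\},\qquad B(z,T)=\sup b_{c,2}(T),$$

where the last supremum is over all modular networks and directed lattices of out-degree $z$.

On a modular network, the vertex types visited by a random walk along links form a finite irreducible Markov chain. Let the root $v$ have its type drawn from the stationary distribution. On a lattice, let $v$ be any vertex. Let $u$ be a uniformly random neighbor of $v$. The networks reachable from $u$ and from $v$ have the same law. Hence, at every time,

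$$\mathbb E\,g(u)=\mathbb E\,g(v)\tag{2}$$

for every function $g$ of the states $C_n,D_n$. This is the usual weighting by reproductive value [8,9], or stationarity in the sense of [10]. We write $\mathbb P(X\to Y)$ for the probability that $v$ is in state $X$ and $u$ is in state $Y$. Equation (2) gives $\mathbb P(C\to D)=\mathbb P(D\to C)$.

**Lemma 1.** *If the root almost surely has finitely many births, then every vertex has a final strategy. This strategy is the same for all vertices and is not random.*

*Proof.* Every type has positive stationary weight, so every vertex changes finitely often. The two ends of a link have the same final strategy, since otherwise its tail would be forever subject to change at a rate bounded below. On a lattice, the event that this strategy is $C$ is a translation-invariant function of independent variables, so it has probability $0$ or $1$.

On the tree, let $A$ be the event that a port of random type ends as a cooperator. Leave its motif through a reachable slot, and repeat this $k$ times. Almost surely $A$ coincides with the same event for the port reached. The tree behind that port, with its initial strategies and updates, is independent of the first $k$ generations of motifs. Thus $A$ is independent of any finite number of generations, and hence of itself. ∎

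## 3. Upper bounds on the critical temptation

### 3.1. Arbitrary temperature

**Theorem 1.**

*(a) $B(z,T)\le z+2$ for all $z\ge1$ and $T>0$.*

*(b) $\sup_{T\ge T_1}B(2,T)<4$ for every $T_1>0$.*

*(c) $\limsup_{T\to\infty}B(z,T)\le4$ for every $z$.*

For $z=1$, the bound (a) is the critical value $3$ found in [1].

*Proof.* We weight cooperators exponentially in their payoff. Put $\psi_0=1$ and $\psi_n=e^{\beta(n-1)}$ for $n\ge1$. Let $W=\psi_n$ if the root is a $C_n$, and $W=0$ if it defects. It suffices to find $\delta>0$ such that

$$\frac{d}{dt}\mathbb EW\le-\delta\,\mathbb P(D\to C).\tag{3}$$

Indeed, the expected number of births at the root is then at most $\psi_z/\delta$, so Lemma 1 applies. The final strategy cannot be $C$, because $\mathbb EW\le\rho_0\psi_z<\psi_z$ at all times.

The value of $W$ changes when the root or one of its neighbors changes strategy. A $D_m$ is born at rate at most $mf(z+1-mb)/z$, and a $C_m$ dies at rate at least $(z-m)f(-m-1)/z$. Therefore $\frac d{dt}\mathbb EW\le\mathbb E\,w(v,u)$, with $w$ given in Table 1. All entries are non-increasing in $b$.

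| link $v\to u$ | $w(v,u)$ |
|---|---|
| $D_n\to C_m$ | $f(m+1-nb)\,\psi_n$ |
| $C_n\to D_m$ | $-f(mb-n-1)\,\psi_n+mf(z+1-mb)(\psi_{n+1}-\psi_n)$ |
| $C_n\to C_m$ | $-(z-m)f(-m-1)(\psi_n-\psi_{n-1})$ |
| $D_n\to D_m$ | $0$ |

*Table 1. Upper bounds for the contribution of each link to the drift of $W$.*

**(a)** Let $b>z+2$. Let $g$ vanish on defectors and take the value

$$g_m=f(\max(m,1)-z-1)$$

on $C_m$. We show that

$$w(v,u)\le g(u)-g(v),\tag{4}$$

with strict inequality on links $D\to C$. By (2), this implies (3).

*Links $D_n\to C_m$.* Here $n\ge1$. On negative arguments $(\ln f)'\ge\beta/2$. Since $b\ge2$, it follows that
$$w\le f(m+1-b)<f(m-z-1)\le g_m .$$

*Links $C_n\to D_m$.* Here $n\le z-1$. If $n=0$, then $w\le-f(-1)\le-g_0$. For $n\ge1$, put $y=mb-z-1$. We claim that

$$mf(-y)(e^\beta-1)\le f(mb-n-1)-f(-n-1).\tag{5}$$

For $m=0$ both sides vanish. For $m=1$ the left side is at most $f(1)-f(-1)$, and the right side is at least $f(2)-f(-2)$. For $m\ge2$ we have $y\ge2m$, so $2m(e^\beta-1)\le e^{\beta y}-1$. The left side is then at most $\frac12[f(y)-f(-y)]=f(y)-\frac12$, which is at most the right side.

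By (5) and (1),
$$w\le-\psi_nf(-n-1)\le-f(-2)\le-g_n .$$

*Links $C_n\to C_m$.* If $n=1$ or $m\ge n$, then $w\le0\le g_m-g_n$. Otherwise $n\ge2$ and $m<n$. By (1), each increment $g_{j+1}-g_j$ is at most $(e^\beta-1)f(-2)$. Hence
$$-w\ge(z-m)f(-n)e^{\beta(n-2)}(e^\beta-1)\ge(z-m)(e^\beta-1)f(-2)\ge g_n-g_m .$$

This proves (a).

**(b)** Let $z=2$. At $b=4$ the inequalities (4) still hold, though not necessarily strictly. On links $C_0\to D$ and $C_1\to C_2$ they hold with margin $\gamma=f(-1)-f(-2)$. Only the first two rows of Table 1 depend on $b$. So, for $b\ge4-\eta$ and $T\ge T_1$,

$$\frac d{dt}\mathbb EW\le-\gamma\,\mathbb P(C_0)-\gamma\,\mathbb P(C_1\to C_2)+K\beta\eta\,\mathbb P(C\to D),$$

where $K$ depends only on $T_1$. A $C_1$ becomes a $C_0$ when its cooperating neighbor dies, which gives

$$\frac d{dt}\mathbb P(C_0)\ge f(-2)\,\mathbb P(C_1\to C_0\text{ or }C_1)-3\,\mathbb P(C_0).$$

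Moreover $\mathbb P(C\to D)=\mathbb P(C_0)+\mathbb P(C_1\to C)$ when $z=2$. Thus $W'=W-\frac\gamma6\mathbf 1_{C_0}$ satisfies

$$\frac d{dt}\mathbb EW'\le-\Big(\frac{\gamma f(-2)}6-K\beta\eta\Big)\mathbb P(C\to D).$$

Since $\gamma f(-2)/\beta$ is bounded below for $T\ge T_1$, a single $\eta>0$ makes the bracket positive for all such $T$. The argument following (3) applies to $W'$.

**(c)** Fix $b>4$ and now take $g_m=f(\max(m,1)-3)$. Expand Table 1 using $f(y)=\frac12+\frac\beta4y+O(\beta^2)$. On links $D\to C$ this gives $w\le g_m-\frac\beta4(b-4)+O(\beta^2)$. On links $C\to D$ it gives $w\le-g_n+O(\beta^2)$.

On links $C_n\to C_m$ with $n\ge2$ and $m<n$, we have $w=-\frac\beta2(z-m)+O(\beta^2)$, while $g_m-g_n\ge-\frac\beta4(z-m)$. So (4) holds on these links for small $\beta$, and it holds on the other links $C\to C$ as before. Together with (2), this gives (3) for large $T$. ∎

Inequality (4) also applies to every finite, strongly connected network of out-degree $z$. If $\pi$ is the stationary distribution of its random walk, then $\sum_v\pi_vW_v$ is a supermartingale for $b\ge z+2$. A single cooperator placed uniformly among $N$ vertices therefore takes over with probability at most $e^{-\beta(z-1)}/N$.

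### 3.2. Low temperature

At low noise the bound can be improved. A newborn cooperator almost always has just one cooperating neighbor, so a well-paid cooperator depends on a younger, poorly paid one.

**Theorem 2.** *For every $z\ge2$, $\ \limsup_{T\to0}B(z,T)\le z+1+2/z$.*

*Proof.* Fix $\theta>2/z$, let $b\ge z+1+\theta$, and put $\lambda=\epsilon^\theta$. Take $T$ so small that $2z\lambda\le\frac12$. All estimates are uniform in $b$, the network and the configuration. We repeatedly use the strong Markov property, and the fact that the expected number of events is the expected time integral of their rate.

A *life* is a maximal period during which a vertex cooperates. A birth is *simple* if the vertex has exactly one cooperating neighbor at that moment, and *multiple* otherwise. A *gain* of a life is a birth at a neighbor during that life. Three facts follow from (1).

1. A $D_n$ that picks a $C_k$ copies it with probability at most $\lambda\epsilon^{z-k}$. If $n\ge2$, this bound can be multiplied by $\epsilon^{z+1}$.
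2. A $C_n$ with $n<z$ dies at rate at least $\epsilon^{n+1}/(2z)$.
3. The rate of gains of a cooperator is at most $2z\lambda$ times its death rate. Its rate of multiple gains is at most $2z\epsilon^{z+1}$ times its death rate.

For fact 3, note that a neighbor that can be born is rich, and so is copied at rate at least $1/(2z)$. In particular, from any moment on, a life has at least $j$ further gains with probability at most $(2z\lambda)^j$.

*Step 1: exposure.* Call a cooperator *exposed* unless it and all its neighbors are full. While it is exposed, it or one of its neighbors dies at rate at least $\epsilon^z/(2z)$. The number of such deaths in the rest of its life is at most $z+1$ plus the number of further gains. Hence, from any moment on, the expected exposed time of a life is $O(\epsilon^{-z})$.

*Step 2: families.* The *family* of a life with a simple birth consists of that life, the lives begun by its gains, the lives begun by their gains, and so on. Follow it for a time $\sigma$, until it has no living member or some member has a multiple gain.

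Let $Y$ be the number of members up to then. There are at most $Y$ deaths among them, so fact 3 gives $\mathbb EY\le1+2z\lambda\,\mathbb EY$. Applying this first with the family stopped at a fixed size, we obtain $\mathbb EY\le2$. By fact 3 again, a multiple gain occurs with probability $O(\epsilon^{z+1})$.

Before time $\sigma$, the youngest living member had one cooperating neighbor at birth, and none of its gains is alive. It is therefore a $C_0$ or a $C_1$. Since $z\ge2$, it dies at rate at least $\epsilon^2/(2z)$. Thus
$$\mathbb E\sigma\le2z\epsilon^{-2}\,\mathbb EY=O(\epsilon^{-2}).$$

*Step 3: fertility.* Define the *fertility* of a life as the integral of $\lambda\epsilon^{z-k}$ over its exposed time, where $k$ is its current number of cooperating neighbors. By Step 1, every life has expected fertility $O(\epsilon^{-z})$.

Now consider a life with a simple birth. It continues beyond $\sigma$ only after a multiple gain in its family. By Steps 1 and 2, that period contributes $O(\epsilon^{z+1}\epsilon^{-z})=O(\epsilon)$.

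Before $\sigma$, the expected time with $k\le1$ is $O(\epsilon^{-2})$. If $k\ge2$ at a time before $\sigma$, then for some $j\ge k-1$ the $j$th gain is alive and its own family has not yet been stopped. By Step 2 applied to that family, the expected time at level $k$ is at most
$$\sum_{j\ge k-1}(2z\lambda)^j\,O(\epsilon^{-2})=O(\lambda^{k-1}\epsilon^{-2}).$$
The expected fertility is therefore
$$O(\epsilon)+\sum_{k=1}^zO\big(\epsilon^{k\theta+z-k-2}\big)=o(1).$$
Here the exponent is linear in $k$, nonnegative at $k=0$, and equal to $z\theta-2>0$ at $k=z$.

*Step 4: counting births.* Let $I(t)\le t$ be the expected fertility accumulated by the root up to time $t$. By (2), $\mathbb P(D\to C_k)\le\mathbb P(C_k)$, and

$$\mathbb P(D\to C_z)\le\mathbb P(\text{not }C_z\to C_z)=\mathbb P(C_z\to\text{not }C_z).$$

So for every $k$, $\mathbb P(D\to C_k)$ is at most the probability that the root is an exposed $C_k$. By fact 1, the expected number of births at the root up to time $t$ is at most $I(t)$. The expected number of multiple births is at most $\epsilon^{z+1}I(t)$.

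Summing the fertilities of the initial life, the lives with simple births and the lives with multiple births gives
$$I(t)\le O(\epsilon^{-z})+o(1)\,I(t)+O(\epsilon^{-z})\,\epsilon^{z+1}I(t).$$
For small $T$ we conclude that $I(\infty)=O(\epsilon^{-z})$, so Lemma 1 applies.

An infinite life that begins after time $0$ requires a multiple birth, or a multiple gain in its family. The root therefore ends as a cooperator with probability at most
$$\rho_0+O(\epsilon^{z+1})\,I(\infty)=\rho_0+O(\epsilon)<1 .$$
Hence the final strategy is $D$. ∎

## 4. A criterion for survival

Both constructions use the same mechanism. A rare, long-lived group of cooperators feeds a tree of followers, and the exponential growth of this tree compensates for the rarity of the group.

Fix a modular network, a temptation $b$ and a payoff level $P_*$. A port is *on* if it cooperates with payoff at least $P_*$, and *quiet* if it defects with payoff $0$. A slot is on or quiet when the port it is attached to is. In the tree, a motif does not affect those ports, so their histories may be regarded as prescribed.

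Let $L=\lceil\beta^2\rceil$ and $H=L\tau$, for some time $\tau=\tau(T)$. We consider two conditions as $T\to0$. Their error terms must be uniform over the allowed histories, durations and initial states.

**(R) Relay.** Some motif with a single port supplies a fraction $\nu$ of all ports and has $d>1/\nu$ designated slots with the following property. Let $\tau\le s\le H$. If during $[0,s]$ one designated slot is on and all other slots are quiet, then from any initial state the port is on throughout $[\tau,s]$ with probability $1-o(1)$.

**(S) Source.** There is a fixed finite chain of motifs, each attached through one slot to the next, with an output port in the first motif and an input slot in the last. It has a configuration $\xi$ such that, when its remaining slots are quiet:

- if the input cooperates, $\xi$ can be reached from every configuration by a sequence of imitations;
- starting from $\xi$, and whatever the input does, the output is on throughout $[0,H]$ with probability $1-o(1)$.

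**Lemma 2.** *Under (R) and (S), $\inf_{t\ge0}\rho(t)>0$ for all sufficiently small $T$.*

*Proof.* Let $r(t)$ be the probability that a port of random type cooperates at time $t$. Fix $t$, and let $Q$ be the probability that it is quiet throughout $J=[t,t+1+H]$. The constants $c,K>0$ below do not depend on $t$ or $T$.

Start from a random port. For each of the $d^L$ sequences of $L$ designated slots, consider the following event.

- Following the sequence, we meet $L$ relays and then the source chain.
- All side slots of these motifs, at most $KL$ in number, are quiet during $J$.
- The input of the source cooperates during $[t,t+1]$, and the source is in configuration $\xi$ at time $t+1$.
- The output of the source is on during $[t+1,t+1+H]$. The $j$th relay, counted from the source, is on during $[t+1+j\tau,t+1+H]$.

The histories at the side slots and at the input are independent. The input cooperates throughout $[t,t+1]$ with probability at least $r(t)/e$. Payoffs are bounded, so a prescribed bounded sequence of imitations occurs in unit time, with no other change in the source, with probability at least $c\epsilon^K$. Applying (S) once and (R) $L$ times, the event has probability at least
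$$c\,\nu^LQ^{KL}\epsilon^K(1-o(1))^{L+1}\,r(t).$$

These $d^L$ events are disjoint. Where two sequences first differ, one event requires a slot to be quiet and the other requires it to be on at the end of $J$. Each event makes the starting port cooperate at time $t+1+H$.

Since $d\nu>1$ and $L\ge\beta^2$, the factor $(d\nu)^L\epsilon^K(1-o(1))^{L+1}$ tends to infinity. One more unit of time costs at most a factor $e$. So for all small $T$,

$$r(t+H+2)\ge2\,Q^{KL}\,r(t).\tag{6}$$

Fix such a $T$. If a port is not quiet throughout $J$, there is a first moment in $J$ when it or one of its neighbors cooperates. From that moment it has probability at least some $c_T>0$ of cooperating at time $t+H+2$. Hence $1-Q\le r(t+H+2)/c_T$.

There is thus $\delta>0$, independent of $t$, such that $r(t+H+2)<\delta$ implies $Q^{KL}\ge\frac12$. By (6),
$$r(t+H+2)\ge\min\{\delta,r(t)\}.$$
As $r(t)\ge\rho_0e^{-t}$, we get $\inf_tr(t)>0$. Ports form a positive fraction of the vertices, so the same holds for $\rho$. ∎

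## 5. Out-homogeneous networks with short loops

Fix $\ell\ge2$ and arrange a fraction $p$ of the vertices in disjoint directed loops of length $\ell$. Each loop vertex has $z-1$ further random links, and all other vertices have $z$ random links. Every vertex is a port. For $p=0$ this is the network of [1]. For $\ell=2$ the loops are reciprocated links, while for $\ell\ge3$ reciprocated links have zero density.

**Theorem 3.** *Let $z\ge2$, $\ell\ge2$, $0<p<1-1/z$ and $3<b<4$. Then $\inf_t\rho(t)>0$ for all sufficiently small $T$.*

*Proof.* Take $P_*=2$, $\mu=\epsilon^{b-2}$ and $\tau=\beta/\mu$. Then $H\epsilon^2=O(\beta^3\epsilon^{4-b})\to0$.

*Relay.* Use the plain vertex, with $d=z$ and $\nu=1-p$. When one slot is on and the others are quiet, it is born at rate at least $\mu/(2z)$ and dies at rate at most $\epsilon^2$. This gives (R).

*Source.* Use the chain
$$\Lambda\to o\to(v_1\to v_2\to\dots\to v_\ell)\to o'\to\text{input}.$$
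Here $\Lambda$ is a loop containing the output, $o$ and $o'$ are plain vertices, and the $v_i$ form a second loop. The vertex $o$ links to $v_1$, and $v_\ell$ links to both $v_1$ and $o'$. In $\xi$, exactly the vertices of $\Lambda$ cooperate.

To reach $\xi$, first spread cooperation from the input over the whole chain. Then let $o$, $o'$ and $v_1$ copy quiet ports, and let $v_\ell,\dots,v_2$ copy defection along their loop.

Start from $\xi$. Until $v_1$ is born, $o$ remains quiet, and the vertices of $\Lambda$ die at total rate at most $\ell\epsilon^2$ while they all cooperate. It remains to show that $v_1$ is unlikely to be born before time $H$.

Stop the process at that birth or at time $H$, whichever comes first. Until then each of $o',v_2,\dots,v_\ell$ has at most one cooperating neighbor, so each $v_i$ is born at rate at most $\mu$. The expected number of births in the second loop, and hence of deaths there, is at most $\ell\mu H$.

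Whenever $v_2$ cooperates, consider the cooperating $v_i$ of largest index. If $i=\ell$, it observes the rich defector $v_1$. Otherwise it is a $C_0$. In both cases it dies at rate at least $\epsilon/(2z)$. So $v_2$ cooperates for an expected time at most $2z\ell\mu H/\epsilon$.

The vertex $v_1$ can be born only during that time. The probability of its birth is therefore at most
$$2z\ell\mu^2H/\epsilon=O(\beta^3\epsilon^{b-3})\to0 .$$
This gives (S), and Lemma 2 applies. ∎

Theorems 1 and 3 together settle the case $z=2$.

**Corollary.** *For $z=2$, any $\ell\ge2$ and any $0<p<\frac12$,*
$$\lim_{T\to0}b_{c,2}(T)=\lim_{T\to0}B(2,T)=4,\qquad\sup_{T\ge T_1}b_{c,2}(T)<4\quad\text{for every }T_1>0 .$$

## 6. Networks with $z\ge3$

To pass $z+1$, the network must keep producing full cooperators. A defector with two cooperating neighbors is almost never converted. A future full cooperator must therefore be born before all but one of its neighbors, and a failed attempt has to be erased. We use a small circuit, called a *latch*, that erases failed attempts and stops erasing after a success.

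A latch consists of a *head*, some *helpers*, a *trigger* and an *eraser*. Our motif has $2z+3$ vertices, forming two latches. The first has head $q_1$ and $z-2$ helpers. The second has head $q_2$ and $z-1$ helpers.

The only port is $q_2$, and there are two designated slots. The links are listed in Table 2. Each further link needed to reach out-degree $z$ is given a slot of its own.

| vertex | links inside the motif | designated slots containing it |
|---|---|---|
| $q_1$ | its helpers | both |
| $q_2$ | its helpers and $q_1$ | none |
| helper | the eraser of its latch | both |
| trigger | the head of its latch | both |
| eraser | the trigger of its latch | none |

*Table 2. The motif with two latches.*

In the *latch network*, three quarters of the motifs are of this kind and one quarter are plain vertices. The network depends only on $z$.

**Theorem 4.** *Let $z\ge3$ and $z+1<b<z+1+1/z$. On the latch network, $\inf_t\rho(t)>0$ for all sufficiently small $T$.*

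*Proof.* Write $b=z+1+\theta$ and $\lambda=\epsilon^\theta$. Take $P_*=z+1$ and $\tau=\beta\epsilon^{-1}\lambda^{-z}$. Then $H\epsilon^2=O(\beta^3\epsilon^{1-z\theta})\to0$. Below, $c>0$ denotes constants depending only on $z$.

*Relay.* Use the motif of Table 2, for which $d\nu=3/2$. Suppose that one designated slot is on and all other slots are quiet. Call a latch *locked* if its head and helpers cooperate and its trigger and eraser have the same strategy. Call it *idle* if its head, trigger and eraser all defect.

The first latch is not affected by the second. We analyze the second only while the first is locked, so that $q_1$ is a $C_{z-1}$. Then in either latch the head, the helpers and the trigger each have exactly one cooperating neighbor outside the latch. They are therefore rich whenever they defect.

A locked latch changes at rate $O(\epsilon^2)$. Indeed, each of its cooperators earns at least $2$ and observes no rich defector. A defecting trigger is a $D_2$, and a defecting eraser is a $D_0$.

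In every state that is neither locked nor idle, some cooperator observes a rich defector:

- If the head cooperates and a helper defects, the head observes that helper.
- If the trigger defects and the eraser cooperates, the eraser observes the trigger.
- If the head defects and the trigger cooperates, the trigger observes the head.
- In the only remaining case, everything but the eraser cooperates, and the helpers observe the rich eraser.

Such a cooperator dies at rate at least $1/(2z)$, so its death is the next transition with probability at least $c$. At most $z+2$ such deaths lead to a locked or idle state.

In an idle state the total transition rate is $O(\lambda)$, and the trigger is born at rate at least $c\lambda$. Its birth makes the eraser rich. Hence, with probability at least $c$, the next transitions are the birth of the trigger, the deaths of all cooperating helpers, and the death of the trigger. The latch then contains only defectors.

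In that state the head is born at rate at least $c\alpha$, where $\alpha=\lambda$ for $q_1$ and $\alpha=\lambda\epsilon$ for $q_2$. This is the next transition with probability at least $c\alpha/\lambda$. If there are $k$ helpers, the following $k$ transitions are their births with probability at least $c\lambda^k$. The latch is then locked.

From any state, therefore, the latch locks within a bounded number of transitions with probability at least $c\alpha\lambda^{k-1}$. Every unlocked state has mean holding time $O(1/\lambda)$. The mean time to lock is thus $O(\alpha^{-1}\lambda^{-k})$. This is $O(\lambda^{-(z-1)})$ for the first latch and $O(\epsilon^{-1}\lambda^{-z})$ for the second, and both are $O(\tau/\beta)$.

With probability $1-o(1)$, the two latches lock one after the other before time $\tau$ and remain locked for the required period. Then $q_2$ is full, which proves (R).

*Source.* Use the chain $M\to o_1\to o_2\to o_3\to\text{input}$, where $M$ is a motif with two latches, attached through a designated slot, and the $o_i$ are plain vertices. In $\xi$, exactly the vertices of $M$ cooperate. To reach $\xi$, spread cooperation over the chain and then let the $o_i$ copy quiet ports.

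As a cooperator, $o_3$ earns at most $2$. So $o_2$ is born at rate at most $\epsilon^{b-2}\le\epsilon^2$, and until that happens $o_1$ is quiet. Every vertex of $M$ has a neighbor in $M$, so the first death in $M$ occurs at rate $O(\epsilon^2)$. Hence $q_2$ stays full throughout $[0,H]$ with probability $1-o(1)$. This proves (S), and Lemma 2 applies. ∎

## 7. Concluding remarks

For the model with self-interaction, the highest critical temptation over modular networks and directed lattices tends to $4$ at low noise when $z=2$. For $z\ge3$ it satisfies

$$z+1+\frac1z\le\liminf_{T\to0}B(z,T)\le\limsup_{T\to0}B(z,T)\le z+1+\frac2z .$$

The value $z+1$, which the pair approximation of [1] assigns to the random network, is thus correct up to order $1/z$ for the best network. Temptations above $4$ can be withstood only under sufficiently strong selection, by Theorem 1(c).

The Corollary shows that $b_{c,2}$ can be strictly highest in the noise-free limit on a directed network. The loops responsible are disjoint and may be arbitrarily sparse, unlike the spanning clusters of triangles in [4,5]. We have not proved that $b_{c,2}(T)$ is monotone, nor the low-noise value $3$ that [1] proposes for $p=0$.

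Our survival results take the thermodynamic limit before the long-time limit, and give no useful estimate of the surviving density. The exact coefficient of $1/z$ for $z\ge3$ remains open, as does the optimum for the model without self-interaction.
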